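# Near-Optimal Algorithms for Fully-Dynamic $k$-center with Exact and Relaxed Outlier Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-center clustering with $z$ outliers in a general metric space under point insertions and deletions. Huang et al. (2026) obtain a constant-factor approximation that discards $(1+\epsilon)z$ points, with $\tilde O(k^2/\epsilon^4)$ amortized update time and the same query time. For every $\epsilon\in[0,1]$, we maintain such a solution in $\tilde O(\min\{k+z,\,k/\epsilon\})$ worst-case time per update and answer queries in $O(k)$ time. The bounds do not depend on the aspect ratio and hold against an adaptive adversary. In particular, the exact budgets of $k$ centers and $z$ outliers can be respected with $\tilde O(k+z)$ update time. A lower bound for adaptive adversaries shows that the update time is optimal up to polylogarithmic factors for all $k$, $z$ and $\epsilon$.

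## 1. Introduction

The $k$-center problem asks for $k$ data points that minimize the largest distance from a data point to its nearest chosen point. It has a 2-approximation (Hochbaum & Shmoys, 1985). Since one corrupted point can determine this objective, Charikar et al. (2001) allowed $z$ points to be discarded, which gives the $(k,z)$-center problem. In the fully-dynamic setting, a solution must remain available while points are inserted and deleted.

Without outliers, the update time is well understood. Bateni et al. (2023) maintain a $(2+\epsilon)$-approximation in amortized time near-linear in $k$, and show that $\Omega(k)$ time is necessary. Grilnberger & Skarlatos (2026) obtain a constant factor in worst-case time near-linear in $k$ against an adaptive adversary.

With outliers, the known bounds for general metrics are much weaker. Discarding only $z$ points requires $\Omega(z)$ time per operation (Chan et al., 2024), so attention has turned to solutions that discard $(1+\epsilon)z$ points. Chan et al. (2024) achieve ratio $14+\epsilon$ with update time quadratic in $k$. Biabani et al. (2024) achieve ratio $4+\epsilon$ and $O(k)$ query time, with update time growing as $k^6$. Both bounds depend on the aspect ratio $\Delta$. Huang et al. (2026) remove this dependence by layered sampling. With constant probability, they return an $O(1)$-approximation, with $\tilde O(k^2/\epsilon^4)$ amortized update time and $\tilde O(k^2/\epsilon^4)$ query time.

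These results leave open whether the $\Omega(z)$ bound for an exact budget can be attained, and how much time additional outliers can save. Their update times are also amortized, and the analysis of Huang et al. needs the deletions to be independent of the algorithm's samples.

### 1.1. Our Contributions

We settle both questions for constant-factor approximations against an adaptive adversary, with worst-case bounds. Let $n$ bound the number of points present at any time, let $\tilde O$ hide factors polylogarithmic in $n$, and put
$$m=\min\{k+z,\ k/\epsilon\},\qquad\text{where } k/0=\infty .$$

**Theorem 1.1.** *For every $\epsilon\in[0,1]$ and every constant $c\ge1$, there is a randomized fully-dynamic $(k,z)$-center algorithm with $O(m\log^4 n)$ worst-case update time and $O(k)$ query time. Against an adaptive adversary, at each time step its centers form a $75$-approximation with at most $(1+\epsilon)z$ outliers, with probability at least $1-n^{-c}$.*

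The main component is deterministic. On its own, it gives a smaller ratio in near-optimal time when $z=\Theta(n)$.

**Theorem 1.2.** *A deterministic algorithm maintains a $15$-approximation with at most $z$ outliers, with $O(n\log^3 n)$ worst-case update time and $O(k)$ query time.*

The dependence of Theorem 1.1 on all three parameters is necessary, even if queries may take $o(km)$ time.

**Theorem 1.3.** *Let $\epsilon\in[0,1]$ and $\alpha\ge1$, and let $m$ be at least a suitable absolute constant. Suppose that, against an adaptive adversary, an algorithm answers each query with an $\alpha$-approximation with at most $(1+\epsilon)z$ outliers, with probability at least $1/2$. Then its expected amortized update and query times satisfy $T_{\rm upd}+T_{\rm qry}/k=\Omega(m)$, already for $n=O(k+z)$.*

*Table 1.* Fully-dynamic $(k,z)$-center in general metrics.

| Update time | Query time | Ratio | Outliers | Reference |
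|---|---|---|---|---|
| $O(k^2\epsilon^{-3}\log\Delta)$, amortized | $\tilde O(k^2\epsilon^{-3}\log\log\Delta)$ | $14+\epsilon$ | $(1+\epsilon)z$ | Chan et al. (2024) |
| $\tilde O(k^6\epsilon^{-O(1)}\log\Delta)$, amortized | $O(k)$ | $4+\epsilon$ | $(1+\epsilon)z$ | Biabani et al. (2024) |
| $\tilde O(k^2/\epsilon^4)$, amortized | $\tilde O(k^2/\epsilon^4)$ | $O(1)$ | $(1+\epsilon)z$ | Huang et al. (2026) |
| $\tilde O(m)$, worst case | $O(k)$ | $O(1)$ | $(1+\epsilon)z$ | Theorem 1.1 |
| $\tilde O(k+z)$, worst case | $O(k)$ | $O(1)$ | $z$ | Theorem 1.1, $\epsilon=0$ |
| $\Omega(m)$, adaptive adversary | $o(km)$ | any | $(1+\epsilon)z$ | Theorem 1.3 |

We compress the input to $\tilde O(m)$ weighted points. Solving this instance from scratch would take quadratic time, so the main task is to update its solution in near-linear time. We use a certificate whose size changes by at most one per update and is cheap to increase. We never need a procedure to decrease the size, because we keep $O(\log k)$ smaller certificates and grow them in the background.

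Several ingredients come from earlier work.

- Layered sampling is due to Mettu & Plaxton (2004). It was adapted to outliers by Chen et al. (2018), and to updates by Bhattacharya et al. (2023) and Huang et al. (2026).
- Running a near-linear solver on a summary that is rebuilt in the background follows Grilnberger & Skarlatos (2026) and Fan (2026), who do not treat outliers.
- Our groups are a sampled form of quorum clustering (Carmi et al., 2005), analyzed in the manner of dependent random choice (Fox & Sudakov, 2011).
- The certificate combines the dense balls of Charikar et al. (2001) with the separated sets of Hochbaum & Shmoys (1985).
- Geometrically spaced checkpoints appear in hash-chain traversal (Coppersmith & Jakobsson, 2002). Contracting distances far below the current scale is standard (see Har-Peled & Mendel, 2006).

## 2. Preliminaries

Points come from a fixed metric space with distance $\delta$. We write $B(A,x)$ for the elements of the set under discussion that lie within distance $x$ of $A$. Logarithms are in base 2.

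**Definition 2.1.** The optimal radius $L^*$ of an instance $(P,k,z)$ is the least $L\ge0$ such that, for some $C\subseteq P$ with $|C|\le k$, all but $z$ points of $P$ are within $L$ of $C$. A set $C\subseteq P$ with $|C|\le k$ is an *$\alpha$-approximation with at most $z'$ outliers* if at most $z'$ points of $P$ are farther than $\alpha L^*$ from $C$.

An optimal solution splits its inliers into at most $k$ *optimal clusters*, each of diameter at most $2L^*$.

**The Dynamic Model.** Let $P_t$ be the point set after $t$ updates, with $P_t=\emptyset$ for $t\le0$. A reinserted point counts as a new point. A query asks for centers in the current set. The algorithm knows a bound $n\ge\max\{2,k+z\}$ on $|P_t|$.

As in Bateni et al. (2023), the distance between two points inserted so far, including deleted ones, can be evaluated in constant time. Arithmetic, including rounding to a power of a constant, also takes constant time. The adversary may choose each update after seeing all previous outputs and random bits.

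**Roadmap.** Section 3 specifies the algorithms, and Section 4 describes the hard instances. Appendices A, B and C contain the proofs for the static components, the dynamic algorithms and the lower bound, respectively.

## 3. Near-Optimal Algorithms for the Fully-Dynamic $(k,z)$-center Problem

### 3.1. The Static Components

The first component cuts a set $W$ of at most $n$ points into groups of size $s$ until at most $b$ points are left. Each group $g$ has an *anchor* $a_g$ and a *radius* $\ell_g$, and its members lie within $\ell_g$ of $a_g$. The anchor need not be a member.

**Algorithm 1** Grouping$(W,s,b)$

1. Set $U\leftarrow W$. If $s\ge2$, draw a sample $S$ of $\lceil (c+3)(|W|/s)\log^2 n\rceil$ independent uniform points of $W$.
2. While $|U|>b$, form a group as follows and remove it from $U$.
   - If $s=1$, take any point of $U$, with itself as anchor and radius $0$.
   - Otherwise, let $s'=\min\{s,|U|\}$. Choose the anchor $a\in S$ with the smallest distance to its $s'$-th nearest point in $U$. These $s'$ points form the group, and this distance is its radius.
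3. Return the groups and the *leftover* $U$.

Call an execution *good* if, for every $K\subseteq W$, each group formed while $|K\cap U|\ge2s$ has radius at most $\operatorname{diam}(K)$. This condition covers all subsets, so it applies to optimal clusters that the adversary determines later.

**Lemma 3.1.** *Algorithm 1 forms at most $|W|/s+1$ groups in $O((|W|^2/s)\log^3 n+|W|\log n)$ time. Its execution is good with probability at least $1-n^{-c-1}$.*

The second component is the certificate. Fix a *scale* $D\ge0$ and a set of *nodes* with a pseudometric $d$ and weights $w\ge0$. The *density* of a node is
$$\rho(v)=\begin{cases}w(B(v,D))&\text{if }w(v)>0,\\0&\text{otherwise.}\end{cases}$$
Its *key* is $\kappa(v)=(\rho(v),\mathrm{id}(v))$. Identifiers are fixed and distinct, and keys are compared lexicographically. For a threshold $\theta$, let $H=\{v:\kappa(v)\ge\theta\}$.

A *state of rank $j$* is a triple $(\theta,I,C)$, where $I$ and $C$ are sets of nodes, such that:

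- **(S1)** $I\subseteq H$, and distinct nodes of $I$ are more than $3D$ apart;
- **(S2)** every node of $H$ is within $3D$ of $C$;
- **(S3)** $|I|=|C|=j$.

The *served set* of the state is $Q=H\cup B(I,D)$.

**Lemma 3.2.** *For a state of rank $k$ and any node sets $K_1,\dots,K_k$ of diameter at most $D$, we have $w(Q)\ge w(K_1\cup\dots\cup K_k)$. Moreover, every positive-weight node of $Q$ is within $D$ of a positive-weight node of $H$.*

Lemma 3.2 loses no weight, which is what allows an exact outlier budget.

### 3.2. The Dynamic Solver for Weighted Instances

Consider an initially empty set $V$ of weighted *sites* in a pseudometric $d$. An *operation* adds a site or changes one weight by an arbitrary amount. At most $M$ sites are ever added, where $M\ge\max\{k,2\}$. Given a budget $Z\ge0$, let $D^*$ be the least $D$ such that $k$ sets of diameter at most $D$ cover weight at least $w(V)-Z$.

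**Theorem 3.3.** *There is a deterministic algorithm with $O(M\log^3M)$ worst-case time per operation that returns, after each operation, at most $k$ sites of positive weight. The sites farther than $7.5D^*$ from them have total weight at most $Z$.*

We first describe one scale $D$. Add $k$ dummy nodes of weight zero, each at infinite distance from every other node. A node is *isolated* if no other node is within $3D$ of it, and *crowded* otherwise. All maintained states satisfy one more condition, which lets us store isolated nodes implicitly:

- **(S4)** an isolated node lies in all of $H$, $I$ and $C$, or in none of them.

**Balancing.** This subroutine is called when (S1), (S2) and (S4) hold but $|C|=|I|+1$. If some node of $H$ is farther than $3D$ from $I$, add one such node to $I$. Otherwise, set $C\leftarrow I$.

**Handling an Event.** An *event at $u$* adds the node $u$ or changes its weight. The threshold stays fixed.

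- If $u$ is isolated, put it in both $I$ and $C$ if $u\in H$, and in neither otherwise.
- If $u$ is crowded and is new or gained weight, check whether some node of $H$ is farther than $3D$ from $C$. If so, add $u$ to $C$ and balance.
- If $u$ is crowded and lost weight, check whether a node of $I$ has left $H$. If so, remove it from $I$ and balance.

**Advancing.** Suppose the rank is less than $k$. Let $v$ have the largest key among the nodes farther than $3D$ from $C$, and set $\theta\leftarrow\kappa(v)$. If $v$ is isolated, add it to both $I$ and $C$. Otherwise, add it to $C$ and balance. If the rank has not increased, repeat this procedure once.

**Lemma 3.4.** *Both procedures preserve (S1)–(S4). An event changes the rank by at most one, and advancing increases it by exactly one.*

**Keeping Checkpoints.** The *gap* of a state is $k$ minus its rank. Let $r=\lfloor\log k\rfloor$. We keep states $A_0,\dots,A_r$, where $A_r$ is always the empty state $(\infty,\emptyset,\emptyset)$. The structure is initialized at a moment when all nodes are isolated. For $i<r$, the state $A_i$ starts with $H=I=C$ equal to the $k-2^i$ nodes of largest key.

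**Algorithm 2** Processing event number $e=0,1,2,\dots$ at one scale

1. For $i=0,\dots,r-1$ in this order, if $2^i$ divides $e$, overwrite $A_i$ with a copy of $A_{i+1}$.
2. Handle the event in $A_0,\dots,A_{r-1}$.
3. For each $i<r$, repeat five times: if the gap of $A_i$ exceeds $2^{i+1}$, advance $A_i$.
4. Copy $A_0$, advance the copy to rank $k$, and return it.

**Lemma 3.5.** *Algorithm 2 returns a state of rank $k$ using $O(\log 2k)$ copies, event-handling steps and advances.*

**Handling All Scales.** Put $\eta=1/50$. The scales are $0$ and the integer powers of $1+\eta$. Order the sites by arrival, with the dummies first. Let $\pi(v)$ be a nearest earlier site of $v$, at distance $\tau(v)$. For the dummies and the first real site, $\tau(v)=\infty$.

At scale $D$, a site $v$ is a *root* if $\tau(v)>\eta D/M$. Each site is assigned to the first root in the sequence $v,\pi(v),\pi(\pi(v)),\dots$, which is within $\eta D$ of it. Later arrivals do not change this assignment. The nodes at scale $D$ are the roots, each weighted by the total weight assigned to it. Thus one operation is one event at each scale.

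A scale $D$ is *relevant* if $D=0$ or if
$$\eta D/(2M)<\tau(v)\le6D\quad\text{for some site }v.\tag{1}$$
We run Algorithm 2 at every relevant scale. A scale is initialized just before the arrival that makes it relevant. Lemma B.1 shows that all its nodes are isolated at that moment.

A relevant scale *accepts* if its returned state has $w(Q)\ge w(V)-Z$. The solver takes the set $C$ at the smallest accepting scale and drops the dummies. It replaces each remaining node by a nearest site of positive weight and returns the result. If all weights are zero, it returns the empty set.

### 3.3. The Dynamic Algorithm

**The Layers.** Let $T_0=\lceil m\log n\rceil$ and $T_i=2^iT_0$, and let $h\ge0$ be least with $T_h\ge n$. Layer $i\in\{0,\dots,h\}$ is *upper* if $T_i\ge z$, and *lower* otherwise. Define
$$s=\max\Big\{1,\Big\lfloor\frac{\epsilon z}{3k(h+1)}\Big\rfloor\Big\},\qquad (s_i,b_i)=\begin{cases}(\lfloor T_i/k\rfloor,\ 6T_i)&\text{for upper layers,}\\(s,\ 0)&\text{for lower layers.}\end{cases}$$

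At every multiple $t$ of $T_i$, layer $i$ starts a *run* of Grouping$(W,s_i,b_i)$. Its work is spread evenly over the next $T_i$ updates. The input is a snapshot that later updates do not alter.

- For $i=h$, the input is $W=P_t$.
- For $i<h$, the *parent* is the latest run of layer $i+1$ finished by time $t$. It started at a time $t'\in\{t-2T_i,t-3T_i\}$. The input consists of the points of $P_t$ that are in the parent's leftover or were inserted after $t'$.

Runs with start time at most $0$ have empty input and need no work.

**The Summaries.** Each run of layer $0$, started at a time $t_0$, defines a *summary*. It contains the groups of this run and of its $h$ ancestors. It also contains a singleton group of radius zero for each leftover point of this run and for each point inserted after $t_0$.

The groups are the sites of a weighted instance, with
$$w(g)=|g\cap P_t|,\qquad d(g,g')=\ell_g+\delta(a_g,a_{g'})+\ell_{g'}\quad(g\ne g'),\qquad Z=z+\tfrac23\epsilon z .$$
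With $d(g,g)=0$, the function $d$ is a pseudometric. For distinct groups, it bounds the distance between any two of their members.

**Handling Updates and Queries.** The summary is loaded into a new solver (Theorem 3.3) during the updates in $(t_0+T_0,\,t_0+2T_0]$. The weights of loaded sites are kept current. The summary is *in service* at the times in $[t_0+2T_0,\,t_0+3T_0)$. After each update, we store one current member of each group returned by the solver in service. A query returns these points.

Call a group *wide* at time $t$ if its radius exceeds $2L^*$, where $L^*$ is the optimal radius of $P_t$.

**Lemma 3.6.** *The summary in service at time $t$ has $O(T_0)$ groups, and each point of $P_t$ lies in exactly one of them. If its $h+1$ runs are good, then:*

1. *wide groups contain at most $2\epsilon z/3$ inliers in total;*
2. *each wide group has at most $\epsilon z/(3k)$ members.*

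Theorems 1.1 and 1.2 follow from Lemma 3.6 and Theorem 3.3 (Appendix B.4).

## 4. A Matching Lower Bound

The hard instances hide a small fraction of useful centers among many other points. The adversary repeatedly deletes the reported centers, so the algorithm must keep finding new useful ones.

Set $\gamma=10^{-7}$ and assume $m\ge32/\gamma$. Each of $N$ *initial points* receives an independent label. With probability $\gamma$, the point is *marked* and its label is uniform in $\{1,\dots,J\}$. Distinct points have distance $1$ if their labels agree, and $2\alpha$ otherwise. This is a metric.

- **Case 1: $m\ge32k/\gamma$.** Let $\sigma=\lceil2+2\epsilon z/k\rceil$, $N=z+k\sigma$ and $J=\lfloor\gamma N/(4\sigma)\rfloor$. Unmarked labels are uniform in $(0,1)$, so they are almost surely unique.
- **Case 2: $m<32k/\gamma$.** Here $k\ge2$. Let $N=\lceil16(k+z)/\gamma\rceil$ and $J=\lfloor k/2\rfloor$. Unmarked labels are uniform in $\{J+1,\dots,2J\}$.

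The adversary inserts the initial points and plays $R=\lfloor\gamma N/(4k)\rfloor$ rounds. In each round it makes a query and deletes the returned centers. In Case 1, it then inserts equally many points with new, unique labels. An answer that is not a set of at most $k$ current points is treated as empty.

Appendix C shows that a correct algorithm reports many more marked points than guessing would produce. Each additional marked point costs $\Omega(m)$ distance evaluations, which gives Theorem 1.3.

## 5. Conclusions and Discussions

**Conclusions.** Against an adaptive adversary, maintaining a constant-factor solution with $(1+\epsilon)z$ outliers takes $\min\{k+z,k/\epsilon\}$ time per update, up to polylogarithmic factors. In this sense, allowing up to $k$ additional outliers saves no time over an exact budget. Beyond that point, the time falls in proportion to $1/\epsilon$.

**Discussion of Limitations.** Our ratio is much larger than the $4+\epsilon$ that Biabani et al. (2024) obtain with slower updates. We do not bound how many centers change in an update, and we use distances to deleted points. The lower bound relies on adaptivity, so it does not exclude faster algorithms for oblivious adversaries when $z$ is large.

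## A. Analysis of the Static Components

### A.1. Grouping

*Proof of Lemma 3.1.* All groups except possibly the last have $s$ points. If $s=1$, the execution takes linear time and is always good, so assume $s\ge2$. For each $a\in S$, store $U$ in an order-statistics tree sorted by distance to $a$. The total time is $O(|S||W|\log n)$, as claimed.

Let $\beta=\lceil\log n\rceil+1$. For a sequence $X\in W^\beta$ and a value $x\in\{\delta(p,q):p,q\in W\}$, let $\Gamma(X,x)$ be the set of points of $W$ within $x$ of every entry of $X$. There are at most $n^{\beta+2}\le\exp(5\log^2n)$ such sets. The sample misses a fixed set of size at least $2s$ with probability at most $\exp(-2(c+3)\log^2n)$. Hence, with probability at least $1-n^{-c-1}$, it meets every $\Gamma(X,x)$ of size at least $2s$. Assume that it does.

Take any $K'\subseteq W$ with $|K'|\ge2s$, and put $x=\operatorname{diam}(K')$. Call a point of $W$ *poor* if fewer than half of the points of $K'$ are within $x$ of it. For uniform $X\in(K')^\beta$, the expected number of poor points in $\Gamma(X,x)$ is at most $n2^{-\beta}<1$. So for some such $X$, the set $\Gamma(X,x)$ has no poor point.

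This set contains $K'$, so it meets $S$. Thus some sample point has at least $s$ points of $K'$ within distance $x$. Applying this to $K'=K\cap U$ shows that the execution is good. ∎

### A.2. The Certificate

*Proof of Lemma 3.2.* Remove the zero-weight nodes from each $K_j$, and let $\lambda=\min_{x\in I}\rho(x)$. Since $I\subseteq H$, every node of density greater than $\lambda$ is in $H$. If $\lambda=0$, then $H$ contains every positive-weight node, and both claims hold.

Suppose $\lambda>0$. Then all nodes of $I$ have positive weight, which gives the second claim.

Call $K_j$ *heavy* if $w(K_j)>\lambda$, and let $a$ be the number of heavy sets. Each $v\in K_j$ has $\rho(v)\ge w(K_j)$, so heavy sets lie in $H$. By (S1), the $k$ balls $B(x,D)$ with $x\in I$ are disjoint, and each $K_j$ meets at most one of them. At least $k-a$ of these balls therefore avoid all heavy sets, and each has weight at least $\lambda$. Hence
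$$w(Q)\ge w\Big(\bigcup_{K_j\text{ heavy}}K_j\Big)+(k-a)\lambda\ge w\Big(\bigcup_jK_j\Big).\qquad∎$$

## B. Analysis of the Dynamic Algorithms

### B.1. One Scale

*Proof of Lemma 3.4.* First consider balancing. If it adds a node to $I$, that node is crowded by (S4), and all four conditions hold afterwards. Otherwise, every node of $H$ is within $3D$ of $I$, so they hold after $C\leftarrow I$.

An event at $u$ changes keys only in $B(u,D)$, and the changes are all in the same direction. If $u$ is isolated, the claim is immediate. If $u$ is crowded, then $B(u,D)$ contains no isolated node, so (S4) is unaffected. There are two cases.

- After an addition or an increase, $H$ only gains nodes of $B(u,D)$. If (S2) fails, then $u\notin C$, and adding $u$ restores it. After balancing, the rank is unchanged or one larger.
- After a decrease, $H$ only loses nodes of $B(u,D)$. At most one of them is in $I$, by (S1). After removing it and balancing, the rank is unchanged or one smaller.

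When we advance, the node $v$ exists because some dummy is outside $C$. By (S2), $v\notin H$, so the threshold decreases and (S1) survives. Every node with a larger key than $v$ is within $3D$ of $C$, so adding $v$ to $C$ gives (S2).

An isolated node outside $H$ is farther than $3D$ from $C$. Hence no isolated node other than $v$ enters $H$, and (S4) is preserved.

If the rank does not increase, balancing has set $C=I$. In the repetition, the new node $v$ is then a node of $H$ farther than $3D$ from $I$, so the rank increases. ∎

*Proof of Lemma 3.5.* We show by induction over time that whenever $A_i$ is copied, its gap lies in $[2^i,2^{i+1}]$. This holds for $A_r$, whose gap is $k$, and for the initial states.

Let $i<r$. When $A_i$ is overwritten, its gap is some $g_0\in[2^{i+1},2^{i+2}]$. It is overwritten again after $2^i$ events. Let $g_a$ be its gap after step 3 of the $a$-th of these events. By Lemma 3.4,
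$$\min\{g_{a-1}-1,\,2^{i+1}\}\le g_a\le\max\{g_{a-1}-4,\,2^{i+1}\}.$$
Therefore
$$2^i\le2^{i+1}-a\le g_a\le\max\{2^{i+2}-4a,\,2^{i+1}\}.$$

For $i\ge1$, the order in step 1 ensures that $A_i$ is copied only when $a\in\{2^{i-1},2^i\}$. The state $A_0$ is copied when $a=1$. In each case the upper bound equals $2^{i+1}$, which completes the induction. In particular, step 4 starts with gap $1$ or $2$ and needs at most two advances. ∎

### B.2. The Weighted Solver

Let $n_D$ be the number of crowded roots at scale $D$.

**Lemma B.1.** *There are $O(M\log M)$ relevant scales, and $\sum_Dn_D=O(M\log M)$. If $D$ is zero or is not relevant, then $n_D=0$.*

*Proof.* Let $F_D$ be the set of roots $v$ with $\tau(v)\le6D$. Consider a crowded root $x\notin F_D$, and choose another root $y$ within $3D$ of it. Since $\tau(x)>6D$, the site $y$ arrived after $x$. Thus $\tau(y)\le3D$ and $y\in F_D$.

Two such roots $x,x'$ cannot choose the same $y$. Otherwise $d(x,x')\le6D$, and the later of them would be in $F_D$. Hence $n_D\le2|F_D|$.

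Every $v\in F_D$ satisfies (1), and $F_0=\emptyset$. Each site satisfies (1) for $O(\log M)$ scales. All the claims follow. ∎

*Proof of Theorem 3.3.*

**Approximation.** Let $D$ be the least scale with $(1-2\eta)D\ge D^*$. Map the $k$ sets that define $D^*$ to their roots at scale $D$. The images have diameter at most $D^*+2\eta D\le D$, and their union has weight at least $w(V)-Z$. If $D$ is relevant, it accepts by Lemma 3.2.

Otherwise, all roots are isolated, so each image has at most one node. Let $D'$ be the largest relevant scale below $D$. We claim that $D'$ and $D$ have the same roots. If not, some site $v$ first ceases to be a root at a scale $D''\in(D',D]$. Then
$$\frac{\eta D''}{(1+\eta)M}<\tau(v)\le\frac{\eta D''}{M},$$
so $D''$ is relevant, a contradiction. The same singletons therefore have the same weights at scale $D'$, and $D'$ accepts by Lemma 3.2.

In both cases, the smallest accepting scale $\hat D$ satisfies $\hat D\le\frac{1+\eta}{1-2\eta}D^*$. At this scale, the sites whose roots are outside $Q$ have total weight at most $Z$.

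Let $v$ be a positive-weight site whose root is in $Q$. By Lemma 3.2, $v$ is within $(1+\eta)\hat D$ of a positive-weight root $y\in H$. By (S2), $y$ is within $3\hat D$ of some $x\in C$, which cannot be a dummy. Some positive-weight site is assigned to $y$, so the replacement of $x$ is within $(3+\eta)\hat D$ of $x$. The distance from $v$ to the output is thus at most
$$(7+2\eta)\hat D\le\frac{7.04\cdot1.02}{0.96}\,D^*\le7.5D^*.$$

**Representation.** At each relevant scale, we store the crowded roots and the ball weight $w(B(v,D))$ of each. A state stores its threshold. For each crowded root $v$, it also stores the membership of $v$ in $I$ and $C$ and the counters
$$|I\cap B(v,D)|,\qquad|I\cap B(v,3D)|,\qquad|C\cap B(v,3D)|.$$
Isolated roots contribute to none of these counters. By (S4), their membership is determined by the threshold.

Suppose the isolated roots are available in a search tree ordered by key, with subtree sizes and weight sums. The density of an isolated root is simply its weight. Copying, balancing, handling an event, advancing, and computing the rank or $w(Q)$ then each take a constant number of tree searches and scans of the crowded roots. The ball weights are also updated by a scan. By Lemma 3.5, Algorithm 2 takes $O((n_D+\log M)\log M)$ time.

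**Providing the trees.** After each operation, we sweep the relevant scales in increasing order with a single tree. It holds the current roots, ordered by weight and identifier. We sort the sites by $\tau$. When $v$ ceases to be a root, we merge its class into that of $\pi(v)$ using union–find, and update the tree. This costs $O(M\log M)$ over the whole sweep.

At each relevant scale, we remove the crowded roots from the tree, run Algorithm 2, test acceptance, and reinsert them. At the first accepting scale, we also list $C$. By Lemma B.1, the sweep takes time
$$O(M\log M)+\sum_{D\text{ relevant}}O\big((n_D+\log M)\log M\big)=O(M\log^3M).$$

**New sites.** For a new site $v$, a scan finds $\pi(v)$ and $\tau(v)$. At most $O(\log M)$ scales become relevant. Each is initialized on the earlier sites in $O(M\log M)$ time by computing and sorting the root weights.

Roots can become crowded only at the $O(\log M)$ scales with $\eta D/M<\tau(v)\le3D$. At each such scale, a scan of all sites finds them. An old root that becomes crowded was isolated before the event. Its previous ball weight, memberships and counters therefore follow from its weight and the thresholds. We fill in these records during the sweep, before handling the event, and obtain the record of $v$ by a scan of the crowded roots.

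**Output.** Each site keeps a search tree of the positive-weight sites, ordered by distance from it. These trees cost $O(M\log M)$ per operation and provide the replacements for the nodes of $C$. ∎

### B.3. The Summaries

*Proof of Lemma 3.6.*

**Partition.** Consider a run started at time $t'$. By downward induction on its layer, each point of $P_{t'}$ lies in exactly one of the following: the run's input, or a group of a proper ancestor. Apply this to layer $0$. Adding the singletons for its leftover and for later insertions gives the partition claim.

**Size.** Every input of layer $i$ satisfies
$$|W|\le6T_{i+1}+3T_i=15T_i.\tag{2}$$
For $i=h$, this follows from $|W|\le n\le T_h$.

In an upper layer, $s_i\ge T_i/(2k)$ because $T_i\ge k$, so a run forms at most $30k+1$ groups. The periods of the lower layers sum to at most $2z$, so these layers contribute at most $30z/s+h+1$ groups. Since $s\ge\max\{1,\epsilon z/(6k(h+1))\}$,
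$$z/s\le\min\{z,\ 6k(h+1)/\epsilon\}=O(m\log n).\tag{3}$$
There are at most $9T_0$ further singletons. The total is $O(T_0)$.

**Upper layers have no wide groups.** Let $t_i$ be the start time of the summary's run in layer $i$. We have $t-t_0<3T_0$ and $t_{i-1}-t_i\le3T_{i-1}$. Summing gives
$$t-t_i<3T_i.\tag{4}$$

When an upper run forms a group, $|U|>6T_i$. By (4), more than $3T_i$ points of $U$ belong to $P_t$. At most $z\le T_i$ of them are outliers, so more than $2T_i\ge2ks_i$ are inliers. Some optimal cluster $K$ of $P_t$ thus has $|K\cap U|\ge2s_i$. Since the run is good, the group has radius at most $\operatorname{diam}(K\cap W)\le2L^*$.

**Lower layers.** If $s=1$, their groups have radius zero, and there are no wide groups at all. Otherwise $s\le\epsilon z/(3k(h+1))$, which gives item 2.

Fix a lower run and an optimal cluster $K$. When the run forms its first wide group, goodness implies $|K\cap U|<2s$. All wide groups of this run therefore contain fewer than $2s$ points of $K$ in total. Summing over clusters and layers gives at most $2sk(h+1)\le2\epsilon z/3$ inliers, which is item 1. ∎

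### B.4. Approximation and Update Time Analysis

*Proof of Theorem 1.1.*

**Probability.** The time $t$ determines which $h+1\le n$ runs are used. The input of each is fixed before its sample is drawn. Lemma 3.1 therefore applies conditionally on the entire history up to the start of that run. By a union bound, all these runs are good with probability at least $1-n^{-c}$. Assume that they are.

**Approximation.** For each optimal cluster, collect the groups that meet it and are not wide. Any two of them have anchors within $6L^*$ of each other, so their $d$-distance is at most $10L^*$. By Lemma 3.6, these collections together have weight at least $|P_t|-z-2\epsilon z/3=|P_t|-Z$. Thus $D^*\le10L^*$.

By Theorem 3.3, all but at most $Z$ points of $P_t$ lie in a group $g$ with $d(g,g')\le75L^*$ for some returned group $g'$.

- If $g\ne g'$, the members of $g$ are within $75L^*$ of the center stored for $g'$.
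- If $g=g'$ and $g$ is not wide, they are within $4L^*$ of that center.
- The remaining points lie in at most $k$ wide groups, which have at most $\epsilon z/3$ members in total.

Hence at most $Z+\epsilon z/3=(1+\epsilon)z$ points are farther than $75L^*$ from the centers.

**Time for the runs.** Each point stores its insertion and deletion times. A run assembles its input in $O(T_i)$ time from the recent insertions and its parent's leftover. For $i=h$, it uses the previous input of that layer in place of a leftover.

By Lemma 3.1 and (2), layer $i$ spends $O((T_i/s_i)\log^3n+\log n)$ time per update. The upper layers cost $O(k\log^4n)$ in total. By (3), the lower layers cost $O((z/s)\log^3n+\log^2n)=O(m\log^4n)$.

**Time for the solvers.** Each group keeps a count and a doubly linked list of its members that are still present. By (4), a run of layer $i$ is needed for at most $3T_i$ updates after its start. A point therefore belongs to $O(1)$ needed groups per layer, and a deletion updates their lists in $O(\log n)$ time.

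At most two solvers are active, one loading and one in service. Each has $M=O(T_0)$ sites, so loading takes $O(1)$ operations per update. An insertion or deletion causes at most one further operation in each solver. The cost per update is $O(T_0\log^3 n)=O(m\log^4n)$.

These time bounds hold for every outcome of the samples. A query reads the stored centers in $O(k)$ time. ∎

*Proof of Theorem 1.2.* Use the same algorithm with $\epsilon=0$ and $T_0=n$. There is a single layer, and it is upper. Its input has at most $n\le b_0$ points, so Algorithm 1 forms no groups and needs no sample. All sites are singletons, $d=\delta$, $M=O(n)$, $Z=z$ and $D^*\le2L^*$. Theorem 3.3 gives ratio $15$ and update time $O(n\log^3n)$. ∎

## C. Analysis of the Lower Bound

We use the instances of Section 4. Let $\nu=\gamma N/J$, and let $\mu$ be the largest probability of a single label. In both cases,
$$N=O(k+z),\qquad\gamma N\ge16k,\qquad\nu\ge1,\qquad\mu=O(1/m).\tag{5}$$

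In Case 2, this follows from the choice of $N$, from $k/3\le J\le k$, and from $\mu\le1/J$.

In Case 1, we have $z\ge m-k\ge m/2$ and $\epsilon\le k/m$. Hence $\sigma\le3+2z/m\le8z/m$. This gives $N\le2z$, $\gamma N\ge\gamma m/2\ge16k$ and $J\ge\lfloor\gamma m/32\rfloor\ge k$. Consequently $4\sigma\le\nu\le8\sigma$ and $\mu=\nu/N\le64/m$.

Let $Y$ be the set of initial points returned in any round, and let $Y'$ be its marked points. Returned points are deleted, so the answers are disjoint and $|Y|\le Rk\le\gamma N/4$.

**Lemma C.1.** $\mathbb E|Y'|\ge3\gamma^2N$.

*Proof.* For a marked point $p$, let $X_p$ be the number of initial points with its label. Put $X_p=0$ for all other points.

Let $\mathcal F$ be the event that at least $\gamma N/2$ points are marked. By a Chernoff bound and (5), it fails with probability at most $e^{-\gamma N/8}<1/4$. On $\mathcal F$, at least $\gamma N/4$ marked points are present at every query. We claim that on $\mathcal F$, every correct answer $C$ satisfies
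$$\sum_{p\in C}X_p\ge k\nu/24.\tag{6}$$

In Case 1, at least $J\sigma$ marked points are present, so the $k$ largest marked classes hold at least $k\sigma$ points. There are exactly $z+k\sigma$ current points, so $L^*\le1$. A correct answer therefore shares labels with at least $k\sigma-\epsilon z$ points. Each unmarked center accounts only for itself. The sum in (6) is thus at least $k\sigma-\epsilon z-k\ge k\sigma/2\ge k\nu/16$.

In Case 2, there are at most $k$ labels, so again $L^*\le1$. A correct answer discards at most $2z\le\gamma N/8$ points. It therefore shares labels with at least $\gamma N/8=J\nu/8\ge k\nu/24$ marked points. This proves (6).

In each round, with probability at least $1/4$, the answer is correct and $\mathcal F$ holds. Since $R\ge\gamma N/(8k)$,
$$\mathbb E\sum_{p\in Y'}X_p\ge\frac{\gamma N\nu}{768}.$$
Given that $p$ is marked, $X_p-1$ is binomial with mean at most $\nu$. Hence
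$$\mathbb E\sum_pX_p^2\le\gamma N(1+3\nu+\nu^2)\le5\gamma N\nu^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E|Y'|\ge\frac{(\gamma N\nu/768)^2}{5\gamma N\nu^2}=\frac{\gamma N}{5\cdot768^2}\ge3\gamma^2N.\qquad∎$$

Let $\Lambda$ be the number of distance evaluations between distinct initial points. All other evaluations have answers that are known in advance.

**Lemma C.2.** $\mathbb E|Y'|\le\gamma^2N/2+8\mu\,\mathbb E\Lambda$.

*Proof.* Fix the algorithm's random bits. The whole interaction, including the adversary's updates, is then determined by the answers to the evaluations.

Call an initial point *fresh* if it has taken part in fewer than $1/(2\mu)$ evaluations, all with answer $2\alpha$. Let $p$ be fresh, and condition on the answers so far and on all labels other than that of $p$. The label of $p$ then has its original distribution, conditioned on avoiding the labels it has been compared with. These labels have total probability at most $1/2$. So $p$ is marked with probability at most $2\gamma$, and it matches any specified other point with probability at most $2\mu$.

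It follows that each evaluation makes at most $4\mu$ points non-fresh through a match, in expectation. In addition, at most $4\mu\Lambda$ points take part in $1/(2\mu)$ or more evaluations. The expected number of non-fresh points at the end is thus at most $8\mu\,\mathbb E\Lambda$.

The answers determine $Y$ and the set of fresh points. Given the answers, each fresh point of $Y$ is marked with probability at most $2\gamma$. Therefore
$$\mathbb E|Y'|\le2\gamma\cdot\frac{\gamma N}{4}+8\mu\,\mathbb E\Lambda.$$
Averaging over the random bits completes the proof. ∎

*Proof of Theorem 1.3.* Lemmas C.1 and C.2 and (5) give $\mathbb E\Lambda\ge\gamma^2N/(4\mu)=\Omega(Nm)$. By averaging, this bound holds for some fixed labeling, and hence for a fixed metric. The adversary makes at most $N+2Rk\le2N$ updates and at most $N/k$ queries. Thus
$$2N\,T_{\rm upd}+(N/k)\,T_{\rm qry}=\Omega(Nm),$$
which proves the theorem. ∎
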